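# Filtering and the Efficient Learnability of Real-Valued Functions

Claude

*Autonomous unpublished manuscript*

We ask when polynomial-time, distribution-free learning with one fixed, known kind of observation noise implies the same with another. Functions are $[0,1]$-valued, algorithms may use polynomial advice, and both kinds of noise satisfy mild regularity conditions. Suppose that the likelihood ratios of the new noise have bounded moments, as they do for gaussian, Laplace, and classification noise. We show that learners can be converted in a black-box way if and only if the old noise can be *filtered* from the new, that is, imitated by relabelling an inverse-polynomial fraction of the examples and discarding the rest. If one-way functions and virtual grey-box obfuscation exist, and the new noise is efficiently computable, the characterization holds without the black-box restriction. With no cryptographic assumption, a class that is efficiently learnable with gaussian noise of one positive variance is efficiently learnable at every fixed variance. Under the assumption, every Laplace scale, and every classification noise rate in $(0,1/2)$, is the exact limit of efficient learnability for some class.

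## 1. INTRODUCTION

A learner that sees noisy values of an unknown function needs both examples and time. As far as examples are concerned, the form of the noise hardly matters. Bartlett, Long, and Williamson [3] showed that polynomially many examples suffice with gaussian noise, or with any other noise in a broad family, exactly when the fat-shattering function of the class grows polynomially. They set computation aside, and one of their reductions tries every labelling of a sample. Much less is known about time, even for the classification noise of Angluin and Laird [1]. Kearns's statistical query algorithms [14] tolerate every rate below $1/2$, as does the algorithm of Blum, Kalai, and Wasserman for short parities [8]. General parities are believed to tolerate no constant rate. We know of no earlier class with a threshold strictly between these extremes.

In this paper, we study when efficient learnability carries over from one kind of noise to another. One way to carry it over is to add noise to the labels. A distribution-free learner allows something more: we may inspect the noisy label and throw the example away. This distorts the input distribution, but the learner works for every input distribution. We call such an operation a filter. Our main result is that, when the new noise has likelihood ratios with bounded moments, nothing more powerful than filtering is possible. For black-box conversions this is unconditional. Assuming one-way functions and virtual grey-box obfuscation, it holds for all efficient algorithms, provided the new noise is efficiently computable. In that case each kind of noise has a single hardest class, which tolerates only the noise that filtering forces it to tolerate.

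The characterization sharply distinguishes noise distributions that are alike in sample complexity. Filtering can reduce the variance of gaussian noise by any constant factor, so all fixed positive variances define the same efficiently learnable classes. It cannot reduce Laplace noise or classification noise at all, so under the cryptographic assumption these form strict hierarchies. Bounded noise is not covered by the characterization as the new noise. We show separately that, for functions with values in a fixed finite set, it can be removed entirely.

The lower bound has three steps. First, if there is no filter, duality gives a test that labels with the old noise pass, and that labels with the new noise cannot be made to pass. Second, we attach to each input a program that reveals the target function to anyone who passes the test. Third, we show that obfuscation protects this program. The difficulty in the last step is that the examples determine the target, so the grey-box guarantee says nothing directly. We get around this by passing to an indistinguishable experiment in which the observations are generated first and the target afterwards.

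The closest earlier work is that of Ishai, Korb, Lou, and Sahai [12] (see also [11]), from which we take the idea of an obfuscated statistical test. Using ideal obfuscation, they show that a message can be hidden from an efficient eavesdropper exactly when the receiver's channel is not a degradation of the eavesdropper's, in the sense of Blackwell [6]. There, both parties observe one finite transmission. Here the second learner may draw any polynomial number of examples, and the answer is different, as the gaussian case shows. Kalai and Servedio [13] use label-dependent rejection in boosting, and Lou, Bresler, and Pananjady [15] give efficient transformations between noise models. Our gaussian filter is a real version of the postselection used by Fiurášek and Cerf [10] in quantum key distribution. Blanc, Huang, Malkin, and Servedio [7] compare two adversarial noise models computationally.

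Section 2 gives definitions and states the characterization. Sections 3 and 4 prove that filters are necessary and sufficient. Section 5 treats particular noise distributions, and Section 6 discusses what remains open.

## 2. DEFINITIONS AND MAIN RESULT

Write $[M]=\{1,\ldots,M\}$ and $d(P,Q)=\sup_E|P(E)-Q(E)|$. Throughout, the set $S$ of function values is either $[0,1]$ or a fixed finite set of at least two rationals in $[0,1]$.

### Noise Channels

A **channel** is a family $W=(W_s)_{s\in S}$ of distributions on $\mathbb R$. Here $W_s$ is the law of the observation when the function value is $s$.

**DEFINITION 1.** A channel $W$ is **admissible** if it is of one of the following kinds.

1. $W_s$ is the law of $s+\eta$, where $\eta$ has mean zero, finite variance, and a density of bounded variation.
2. The $W_s$ are supported on one finite set of rationals, their probabilities are Lipschitz in $s$, and some function of the observation has mean $s$ under every $W_s$.

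The first kind is the noise of [3]. The second includes classification noise of rate below $1/2$, with $S=\{0,1\}$. Admissible channels have three properties that we use.

- There is a constant $v\geq1$ with $d(W_s,W_{s'})\leq v|s-s'|$.
- There is a statistic $\varphi$ with mean $s$ and bounded variance under $W_s$.
- For each $\alpha$ there is a **quantizer of precision $\alpha$**. This maps observations to $\mathrm{poly}(1/\alpha)$ cells, in such a way that replacing an observation by a uniformly random point of its cell (**dithering**) changes each $W_s$ by at most $\alpha$.

For the first kind, the cells are dyadic intervals of length $\Theta(\alpha)$ covering a range of length $O(\alpha^{-1/2})$, and outlying observations go to any fixed cell. The error bound is Lemma 6(a) of [3] together with Chebyshev's inequality. For the second kind, the cells are points.

**DEFINITION 2.** A channel $V$ is **soft** if the $V_s$ are mutually absolutely continuous and, for every $p>1$,
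$$\sup_{s,s'}\int\left(\frac{dV_s}{dV_{s'}}\right)^p dV_{s'}<\infty .$$
It is **computable** if $V_s((-\infty,z])$ can be found to $\ell$ bits in time polynomial in $\ell$ and the lengths of the rationals $s$ and $z$.

**EXAMPLE.** Gaussian noise is soft, since its likelihood ratios are lognormal. Laplace noise and classification noise of positive rate are soft, since theirs are bounded. All are computable, with their parameters supplied as advice. Uniform noise is not soft.

If $V$ is soft, Hölder's inequality gives, for each $\theta\in(0,1)$, a constant $C_\theta$ such that all $[0,1]$-valued functions $\chi$ satisfy
$$\int\chi\,dV_s\leq C_\theta\left(\int\chi\,dV_{s'}\right)^{1-\theta}.\tag{1}$$

### The Learning Problem

A **class** is a sequence $F=(F_n)$, where $F_n$ is a set of functions from $\{0,1\}^n$ to $S$. Given $f\in F_n$ and a distribution $P$, an example with noise $W$ is a pair $(x,y)$ with $x\sim P$ and $y\sim W_{f(x)}$. Examples are independent.

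**DEFINITION 3.** An algorithm **learns $F$ with noise $W$** if the following holds for all $n$, $\varepsilon$, $f\in F_n$, and $P$. Given $n$, $\varepsilon$, examples, and a fresh point $x\sim P$, it predicts a value in $[0,1]$ whose expected distance from $f(x)$ is at most $\varepsilon$. It is **efficient** if its running time and advice are polynomial in $n$ and $1/\varepsilon$.

By Markov's inequality, this is equivalent to learning with confidence $1-\delta$ at a cost polynomial in $1/\delta$. Algorithms read real numbers bit by bit, and we ignore exponentially small rounding errors. The polynomials may depend on the channel.

A **black-box conversion from $W$ to $V$** is an oracle procedure $R$ with the following property. For every polynomial $m$ there is a polynomial $N$ such that, whenever a mapping $A$ learns a class $F$ with noise $W$ from $m(n,1/\varepsilon)$ examples, $R^A$ learns $F$ with noise $V$ using at most $N(n,1/\varepsilon)$ examples and calls to $A$. The procedure knows $m$, $V$, and $W$, but not $F$. Its running time is unrestricted.

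### Filters

**DEFINITION 4.** A **filter** is a randomized rule that, given an observation $z$, either rejects it or outputs a new observation. Let $a(s)$ be its acceptance probability when $z\sim V_s$. It is an **$\alpha$-filter from $V$ to $W$ of rate $r$** if, for every $s$, we have $a(s)\geq r$ and the law of the output given acceptance is within $\alpha$ of $W_s$. Its **skew** is $\sup a/\inf a$. We write $V\succeq W$ if there is a constant $c$ such that an $\alpha$-filter of rate $\alpha^c$ exists for every $\alpha\in(0,1/2)$.

Some of our results use the following assumption, in which adversaries are polynomial-size circuits.

**Assumption O.** One-way functions exist, and there is a virtual grey-box obfuscator for all circuits [4, 5]. This is a randomized polynomial-time map $\mathcal O$ such that $\mathcal O(C)$ computes the same function as $C$, with the following guarantee. For every adversary $\mathcal A$ and polynomial $p$ there is a simulator, with unlimited time but polynomially many oracle queries, such that for all sufficiently large circuits $C$,
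$$\left|\Pr[\mathcal A(\mathcal O(C))=1]-\Pr[\mathrm{Sim}^C(1^{|C|})=1]\right|\leq 1/p(|C|).\tag{2}$$

We can now state the characterization.

**THEOREM 5.** *For every admissible channel $W$ there is a class $F^W$, of functions with polynomial-size circuits, that is efficiently learnable with noise $W$ and for which the following holds. Let $V$ be admissible and soft, and consider the statements:*

*(a) $V\succeq W$.*

*(b) There is a black-box conversion from $W$ to $V$.*

*(c) Every class that is efficiently learnable with noise $W$ is efficiently learnable with noise $V$.*

*(d) $F^W$ is efficiently learnable with noise $V$.*

*Then (a) and (b) are equivalent, and they imply (c) and (d). If $V$ is computable and Assumption O holds, all four are equivalent.*

## 3. LOWER BOUND

In this section $V$ and $W$ are admissible, $V$ is soft, and $V\succeq W$ fails. Section 3.1 constructs a test that separates the channels, and Section 3.2 constructs $F^W$. Sections 3.3 and 3.4 show that (b) and (d) fail.

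### 3.1. *A Test That Separates the Channels*

Let $t$ be a large power of two, and put $L=t^4$ and $k=t^3$. Let $q$ be the quantizer of precision $1/t$ for $W$, and let $J$ be its set of cells.

**LEMMA 6.** *For every $c$ there are infinitely many $t$ for which there exist values $s_1,\ldots,s_L\in S$, each of $O(t)$ bits, and scores $\psi_i:J\to[-1,1]$, with values that are multiples of $1/t$, such that:*

*(i) For every $i$, the mean of $\psi_i(q(y))$ under $y\sim W_{s_i}$ is at most $0$.*

*(ii) Let $i$ be uniform on $[L]$ and $z\sim V_{s_i}$. With probability at least $1-t^{-c}$,*
$$\mathbf E[\psi_i(j)\mid z]\geq 4/t\quad\text{for all }j\in J.\tag{3}$$

The sizes of these objects are bounded by a polynomial in $t$ that does not depend on $c$. This is essential in what follows.

*Proof.* Let $S_t=S$ if $S$ is finite, and otherwise let $S_t$ be the multiples of $2^{-t}$ in $[0,1]$. For $s\in S_t$ and $E\subseteq J$, put
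$$\psi_{s,E}(j)=1_E(j)-W_s(q^{-1}(E)).$$
Consider the game in which one player chooses a filter $K$ with outputs in $J$, the other chooses $(s,E)$, and the first receives
$$\int\sum_{j}K(z,j)\left(\frac8t-\psi_{s,E}(j)\right)dV_s(z).$$
If $\mu_s$ is the law of the output given acceptance, this payoff equals
$$a(s)\left(\frac8t-\mu_s(E)+W_s(q^{-1}(E))\right).$$

Fix $c'$, and suppose the value of the game exceeds $t^{-c'}$ for all large $t$. Take a filter that guarantees this payoff. Choosing $E=\varnothing$ shows that $a(s)\geq t^{-c'}$ on $S_t$. Positivity of the payoff for all $E$ shows that $\mu_s$ is within $8/t$ of the quantized $W_s$. After dithering, we have a $9/t$-filter on $S_t$. By the Lipschitz property, it is a $10/t$-filter of rate $t^{-c'}/2$ on all of $S$ when $t$ is large. This gives $V\succeq W$, contrary to assumption.

So for every $c'$, the value is at most $t^{-c'}$ for infinitely many $t$. The second player has finitely many pure strategies, so by the minimax theorem some distribution on pairs $(s,E)$ holds every filter to this payoff. With expectations over that distribution, define
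$$\bar V=\mathbf E V_s,\qquad \ell_s=\frac{dV_s}{d\bar V},\qquad m_j(z)=\mathbf E[\ell_s(z)\psi_{s,E}(j)].$$
Optimizing the filter separately at each $z$ gives
$$\int\max\Big\{0,\ \frac8t-\min_j m_j(z)\Big\}\,d\bar V(z)\leq t^{-c'}.$$
Hence $\min_jm_j(z)\geq7/t$ outside a set of $\bar V$-measure at most $t^{1-c'}$.

It remains to make the support small. Draw $L$ independent pairs $(s_i,E_i)$, and let $\psi_i=\psi_{s_i,E_i}$. For fixed $z$ and $j$,
$$X_j(z)=\frac1L\sum_{i=1}^L\ell_{s_i}(z)\left(\psi_i(j)-\frac5t\right)$$
is an average of independent terms with mean $m_j(z)-5/t$. For $p\geq2$, softness and convexity of $x\mapsto x^{1-p}$ bound $\int\ell_s^p\,d\bar V$ by a constant depending only on $p$ and $V$. By the Marcinkiewicz–Zygmund inequality, the $p$th absolute central moment of $X_j(z)$, averaged over $z\sim\bar V$, is $O(L^{-p/2})$. A deviation of $2/t$ therefore has probability $O(t^{-p})$.

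Thus, for some choice of the pairs, all the $X_j(z)$ are nonnegative outside a set $Z$ with
$$\bar V(Z)\leq t^{1-c'}+O(|J|t^{-p}).$$
By the Cauchy–Schwarz inequality, $V_{s_i}(Z)=O(\bar V(Z)^{1/2})$. This is at most $t^{-c}$ if $c'$ and $p$ are large enough. The conditional law of $i$ given $z$ is proportional to $\ell_{s_i}(z)$, so $\mathbf E[\psi_i(j)\mid z]\geq5/t$ for $z\notin Z$. Each $\psi_i\circ q$ has mean zero under $W_{s_i}$. Rounding the scores down to multiples of $1/t$ gives (i) and (ii). ∎

Given $g:[M]\to[L]$, define $h(u)=s_{g(u)}$. A list $(u_1,j_1),\ldots,(u_k,j_k)$ in $[M]\times J$ **passes for $g$** if the $u_l$ are distinct and
$$\frac1k\sum_{l=1}^k\psi_{g(u_l)}(j_l)\leq\frac2t.$$
We use Hoeffding's inequality in the following form. An average of $k=t^3$ independent $[-1,1]$-valued variables exceeds its mean by $\lambda/t$ with probability at most $e^{-\lambda^2t/2}$, and the same holds for falling below its mean. In particular, for any distinct $u_l$ and independent $y_l\sim W_{h(u_l)}$,
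$$\Pr\big[(u_l,q(y_l))_{l\leq k}\text{ passes for }g\big]\geq1-e^{-2t}.\tag{4}$$

A **table** for $g$ is a family of independent observations $z(u)\sim V_{h(u)}$, one for each $u\in[M]$. The next lemma turns a learner for noise $V$ into a way of passing the test.

**LEMMA 7.** *Suppose that $B$ predicts $h$ with expected error at most $1/(40vt)$ under the uniform distribution on $[M]$, from $N$ examples with noise $V$. Suppose $M\geq5(N+k)^2$ and $t$ is large. Then there is a procedure, the **forger**, that takes a table for $g$, runs $B$ a total of $k$ times, and outputs a list that passes for $g$ with probability at least $3/4$. The rest of its computation is efficient and does not depend on $g$.*

*Proof.* The forger draws $N+k$ uniform points. It labels the first $N$ from the table and uses them to predict $h$ at the remaining points $u_1,\ldots,u_k$. It rounds each prediction to the nearest of $s_1,\ldots,s_L$, obtaining $\hat s_l$, and outputs the pairs $(u_l,q(y_l))$ with $y_l\sim W_{\hat s_l}$. The cell probabilities that it needs are advice.

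Except with probability $1/10$ the points are distinct, and then the table entries are distributed as fresh observations. Rounding at most doubles the error. So, with fresh observations, Markov's inequality shows that the average of $|\hat s_l-h(u_l)|$ is at most $1/(2vt)$, except with probability $1/10$. By (i) and the Lipschitz property, the $l$th score has conditional mean at most $2v|\hat s_l-h(u_l)|$. The average of these means is then at most $1/t$, and the list fails with probability at most $e^{-t/2}$. ∎

### 3.2. *Learning Locked Functions*

The construction in this subsection depends only on $W$. A **header** is a triple $H=(t,M,\Gamma)$, where $t$ is a power of two with $t^3\leq n$, $M\leq2^t$, and $\Gamma$ is a circuit. Pairs $(H,u)$ with $u\in[M]$ are encoded, with padding, as $n$-bit strings.

Say that $H$ **locks** a circuit $h:[M]\to S$, of description length at most $n$, if the following holds for all distinct $u_1,\ldots,u_k\in[M]$. When the $y_l\sim W_{h(u_l)}$ are independent, $\Gamma$ maps the list $(u_l,q(y_l))_{l\leq k}$ to the description of $h$ with probability at least $1-e^{-2t}$.

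Fix $s_*\in S$. Let $f_{H,h}$ take the value $h(u)$ at $(H,u)$ and the value $s_*$ at all other strings. Let $F_n^W$ consist of the constant $s_*$ and all $f_{H,h}$ for which $H$ locks $h$.

**LEMMA 8.** *$F^W$ is efficiently learnable with noise $W$.*

*Proof.* Put $\delta=\varepsilon^2/4$ and draw $m$ examples. The constant $s_*$ is one candidate hypothesis. For each header $H$ in the sample, form up to two more, both equal to $s_*$ on strings without that header.

1. At each observed point $(H,u)$, predict the average of $\varphi(y)$ over its observations, clipped to $[0,1]$. At unobserved points, predict $s_*$.
2. If $k$ distinct points with header $H$ were observed, run $\Gamma$ on the first $k$ of them, using the first observation of each. If the result describes a circuit $h$ with values in $S$, use $f_{H,h}$.

Suppose the target is $f_{H,h}$. Let $p_u=P(H,u)$ and $D=\sum_u\min(1,mp_u)$. If $u$ is observed $N_u$ times, then $\mathbf E[1/(N_u+1)]\leq1/(mp_u)$. So the first candidate for $H$ has expected squared error at most
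$$\sum_up_u\min\left(1,\frac C{mp_u}\right)\leq\frac{CD}m,$$
where $C\geq1$ depends only on $W$. Take $m=\lceil8Cn/\delta^2\rceil$. If $D\leq8n/\delta$, this error is at most $\delta$.

Suppose instead that $D>8n/\delta$. The number of distinct points observed with header $H$ has mean at least $D/2>4k/\delta$. Its variance is at most its mean, since the indicators that points are observed are negatively correlated. By Chebyshev's inequality, it is at least $k$ except with probability $\delta$. Also $2^t\geq M\geq D>1/\delta$, so $e^{-2t}\leq\delta$. Hence the second candidate equals the target, except with probability $2\delta$.

In both cases, the best candidate has expected squared error at most $2\delta$. Now select the candidate $\hat f$ that minimizes the average of $\hat f(x)^2-2\hat f(x)\varphi(y)$ on $m'$ fresh examples. The mean of this quantity is the squared error of $\hat f$, up to a term that does not depend on $\hat f$, and its variance is bounded. There are at most $2m+1$ candidates, so the expected largest deviation is $O(\sqrt{m/m'})$. This is at most $\delta$ for a polynomial $m'$. The selected candidate has expected squared error at most $4\delta$, and so expected absolute error at most $\varepsilon$. ∎

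### 3.3. *Black-Box Conversions*

**THEOREM 9.** *If $V$ and $W$ are admissible, $V$ is soft, and $V\succeq W$ fails, then there is no black-box conversion from $W$ to $V$.*

*Proof.* Suppose $R$ is one, and give it the sample size polynomial of Lemma 8. Put $n=t^3$ and $\varepsilon=1/(40vt)$. Then $R$ uses at most $N=\mathrm{poly}(t)$ examples and calls. Let $M=5(N+k)^2$, choose $c$ so that $Mt^{-c}\to0$, and take a large $t$ from Lemma 6.

Let $g:[M]\to[L]$ be uniformly random, let $h(u)=s_{g(u)}$, and let $H$ be the header with parameters $t$ and $M$ and an empty circuit. Consider the class whose only member of length $n$ is $f_{H,h}$, and which contains only $s_*$ at other lengths. Let $A$ be the algorithm of Lemma 8 with step 2 changed: it is carried out only for $H$, and it yields $f_{H,h}$ if the list passes for $g$ and nothing otherwise. By (4) and the proof of Lemma 8, $A$ learns this class with noise $W$. So Lemma 7 applies to $B=R^A$, and the forger succeeds with probability at least $3/4$.

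On the other hand, except with probability $Mt^{-c}$, every entry of the table satisfies (3). Given such a table, the $g(u)$ are independent, so any fixed list passes with probability at most $e^{-2t}$. Each call to $A$ tests at most one list, and reveals nothing else about $g$ if the list fails.

Run the forger with every test answered "fail". Given the table, this run is independent of $g$, and it produces at most $kN+1$ lists, including its output. It agrees with the true run until some list passes. So the forger succeeds with probability at most $Mt^{-c}+(kN+1)e^{-2t}$, which tends to zero. ∎

### 3.4. *The Lower Bound for All Efficient Algorithms*

**THEOREM 10.** *Under the hypotheses of Theorem 9, suppose also that $V$ is computable and Assumption O holds. Then $F^W$ is not efficiently learnable with noise $V$.*

We use two standard consequences of Assumption O. First, by (2), obfuscations of two circuits of the same size that compute the same function are indistinguishable. Second, there is a puncturable pseudorandom function $G$ (see [16]). That is, from a key $\kappa$ and a point $w$ one can derive a key that computes $G_\kappa$ everywhere except at $w$, and given which $G_\kappa(w)$ is indistinguishable from a uniform string. We take the security parameter to be $t$, and truncate outputs to the lengths needed.

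We also need to sample the pair $(i,z)$ of Lemma 6 in reverse order. Quantize $V$ with precision $2^{-t}$, so that cells have $O(t)$-bit names. Since $V$ is computable, there are two circuits of size $\mathrm{poly}(t)$ that take random strings as input. The circuit $\mathsf{Cell}(\omega_1)$ samples the cell of $z$, by binary search on its distribution function. The circuit $\mathsf{Index}(\zeta,\omega_2)$ samples $i$ given the cell $\zeta$, by Bayes' rule. After dithering, the resulting pair is within $O(2^{-t})$ of the true law of $(i,z)$.

Call $\zeta$ **good** if
$$\mathbf E_{\omega_2}\big[\psi_{\mathsf{Index}(\zeta,\omega_2)}(j)\big]\geq3/t\quad\text{for all }j\in J.$$
If two joint laws are within $\delta$, their conditional laws are within $2\delta$ on average. So (3) and Markov's inequality give
$$\Pr[\mathsf{Cell}(\omega_1)\text{ is not good}]\leq t^{-c}+O(t2^{-t}).\tag{5}$$

Choose independent keys $\kappa_0,\kappa_1,\kappa_2$. Choose also a random polynomial $\xi$ of degree less than $k$ over a binary field with $\mathrm{poly}(t)$-bit elements, so that any $k$ of its values are independent uniform strings. For $0\leq w\leq M$, **experiment $w$** defines a function $g_w$ and observations $z(u)$ as follows.

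- For $u>w$, let $g_w(u)=G_{\kappa_0}(u)\in[L]$, and draw $z(u)$ afresh from $V_{s_{g_w(u)}}$.
- For $u\leq w$, let $\zeta(u)=\mathsf{Cell}(G_{\kappa_1}(u))$, let $z(u)$ be a fresh dithering of $\zeta(u)$, and let
$$g_w(u)=\mathsf{Index}\big(\zeta(u),\,G_{\kappa_2}(u)\oplus\xi(u)\big).$$

The output of the experiment is $\tilde g=\mathcal O(g_w)$ together with the $z(u)$. The circuits for the $g_w$, and their variants in the next proof, are padded to a common size. Since $w$ and $M$ have $O(t)$ bits, this size is a polynomial in $t$ that depends on neither $M$ nor $c$.

**LEMMA 11.** *If $M$ is polynomial in $t$, the outputs of experiments $0$ and $M$ are indistinguishable.*

*Proof.* We change one point at a time, as in [9]. Starting from experiment $w-1$, make the following changes.

1. Puncture the three keys at $w$, and store the value at $w$ in the circuit as a constant. The function is unchanged, so the obfuscations are indistinguishable.
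2. Replace $G_{\kappa_0}(w)$ by a uniform index. The stored value and $z(w)$ now have the law of $(i,z)$, independently of the keys, of $\xi$, and of the other observations.
3. Generate this pair instead from $\mathsf{Cell}$ and $\mathsf{Index}$, with uniform $\omega_1$ and $\omega_2$. This changes its law by $O(2^{-t})$.
4. Replace $\omega_1$ by $G_{\kappa_1}(w)$ and $\omega_2$ by $G_{\kappa_2}(w)\oplus\xi(w)$.
5. Restore the keys and remove the constant, computing the value at $w$ by the second rule. The function is again unchanged, and we have reached experiment $w$.

Steps 2 and 4 are undetectable because everything else can be generated efficiently from the punctured keys. There are $5M$ steps in all, each with negligible advantage. ∎

*Proof (of Theorem 10).* Given a circuit $\tilde g$, let $h$ be the circuit $u\mapsto s_{\tilde g(u)}$. Let $C[\tilde g]$ be the circuit that takes a list, and outputs the description of $h$, a nonzero string, if the list passes for $\tilde g$. Otherwise it outputs zero. Put
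$$\Gamma=\mathcal O(C[\tilde g]),\qquad H=(t,M,\Gamma).$$
For the circuits $\tilde g$ in our experiments, the pairs $(H,u)$ fit in $n$ bits, where $n$ is a polynomial in $t$ that depends on neither $M$ nor $c$. By (4), $H$ locks $h$, so $f_{H,h}\in F_n^W$.

Suppose $B$ learns $F^W$ efficiently with noise $V$. At length $n$ and accuracy $1/(40vt)$ it uses $N=\mathrm{poly}(t)$ examples. Let $M=5(N+k)^2$, choose $c$ so that $Mt^{-c}\to0$, and let $t$ range over the values given by Lemma 6.

Consider the following adversary. Given $\Gamma$ and the $z(u)$, it runs the forger with $B$, attaching $H$ to each point. It outputs 1 if $\Gamma$ is nonzero on the resulting list. In experiment 0, the $z(u)$ form a table for $g_0$, so it outputs 1 with probability at least $3/4$. Since $\Gamma$ is efficiently generated from $\tilde g$, Lemma 11 shows that it outputs 1 with probability at least $3/4-o(1)$ in experiment $M$.

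In that experiment, the cells $\zeta(u)$ depend only on $\kappa_1$. We claim that all of them are good with probability $1-o(1)$. For uniform strings in place of the $G_{\kappa_1}(u)$, this follows from (5). Goodness can be tested efficiently, because $\mathsf{Index}$ samples from an explicitly computed list of $L$ probabilities. So the claim follows from pseudorandomness. We can therefore fix $\kappa_1$ so that all cells are good and the adversary outputs 1 with probability at least $1/2$. With the cells as advice, it becomes a polynomial-size adversary $\mathcal A$ whose only input is $\Gamma$.

Because of $\xi$, the values of $g_M$ at any $k$ distinct points are still independent, with the laws that $\mathsf{Index}$ assigns to good cells. By Hoeffding's inequality, the random circuit $C=C[\tilde g]$ is nonzero on any fixed input with probability at most $e^{-t/2}$. In the language of [2], it is evasive.

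Let $C_0$ be the zero circuit of the same size, and take the simulator for $\mathcal A$ with error $1/10$. Its queries to $C_0$ are independent of $C$. So, averaged over $C$, its acceptance probabilities with oracles $C$ and $C_0$ differ by at most $\mathrm{poly}(t)e^{-t/2}$. But $\mathcal A(\mathcal O(C_0))$ is never 1. Applying (2) twice gives
$$\Pr[\mathcal A(\mathcal O(C))=1]\leq1/5+o(1),$$
a contradiction. ∎

## 4. UPPER BOUND

We now show that filters convert learners, which completes the proof of Theorem 5. Definition 4 does not require a filter to be efficient, so we first show that this costs nothing.

**LEMMA 12.** *Let $V$ and $W$ be admissible and $\alpha\leq1/6$. If there is an $\alpha$-filter from $V$ to $W$ of rate $r$ and skew $\Lambda$, then there is a $5\alpha$-filter of rate $r/2$ and skew at most $3\Lambda$ that uses time and advice polynomial in $1/(\alpha r)$.*

*Proof.* Quantize and dither the input with precision $\alpha r$, and the output with precision $\alpha$. The filter is then described by a polynomial-size matrix of transition probabilities between cells. Round the entries down to dyadic rationals, losing at most $\alpha r$ in each row.

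Treating the output leaves $a(s)$ unchanged and gives a conditional law within $2\alpha$ of $W_s$. Treating the input and rounding change the unnormalized output measure by at most $3\alpha r$ in $L_1$ norm. So they change $a(s)$ by a factor in $[1/2,3/2]$, and the conditional law by at most $3\alpha$. ∎

**THEOREM 13.** *Let $V$ and $W$ be admissible. Suppose that $V\succeq W$, by filters whose skew is $\alpha^{-o(1)}$ as $\alpha\to0$. Then there is a black-box conversion from $W$ to $V$ that is efficient and calls the learner once.*

*Proof.* By Lemma 12, we may assume that the $\alpha$-filter has rate $\alpha^c$ and uses time and advice polynomial in $1/\alpha$. Let $A$ learn $F$ with noise $W$ from at most $(n/\varepsilon)^b$ examples, where $n\geq2$. Choose $C\geq1$ so that, for all $\alpha$, the skew is at most $\Lambda=C\alpha^{-1/(2b)}$. Put
$$\alpha=\left(\frac{\varepsilon}{3Cn}\right)^{2b+2}.$$
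We run $A$ with accuracy $\varepsilon/(3\Lambda)$ on filtered examples. It needs $m\leq(3Cn/\varepsilon)^b\alpha^{-1/2}$ of them, so $m\alpha\leq\varepsilon/3$.

The inputs of the accepted examples are independent, with law $P'(x)\propto P(x)a(f(x))$. In particular, $P\leq\Lambda P'$. If their labels had exactly the noise $W$, the expected error of $A$ would be at most $\varepsilon/(3\Lambda)$ under $P'$, and so at most $\varepsilon/3$ under $P$. The true filtered sample is within $m\alpha$ of this ideal one, which adds at most $\varepsilon/3$.

Finally, the expected number of examples drawn before $m$ are accepted is at most $m\alpha^{-c}$. Giving up after $3m\alpha^{-c}/\varepsilon$ examples adds at most $\varepsilon/3$. ∎

*Proof (of Theorem 5).* Lemma 8 shows that $F^W$ is efficiently learnable with noise $W$. If $V$ is soft and a filter has rate $\alpha^c$, then (1) gives
$$\frac{a(s)}{a(s')}\leq C_\theta\,a(s')^{-\theta}\leq C_\theta\,\alpha^{-c\theta}$$
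for every $\theta\in(0,1)$. So the skew is $\alpha^{-o(1)}$, and Theorem 13 shows that (a) implies (b) and (c). Clearly (c) implies (d). Theorem 9 shows that (b) implies (a). Under the further hypotheses, Theorem 10 shows that (d) implies (a). ∎

## 5. PARTICULAR NOISE DISTRIBUTIONS

We begin with gaussian noise. No cryptographic assumption is needed here.

**THEOREM 14.** *(a) If $F$ is efficiently learnable with gaussian noise of some positive variance, then it is efficiently learnable with gaussian noise of every fixed positive variance, and with uniform noise of every fixed width.*

*(b) Let $S$ be finite, and let $W$ be an admissible channel of the second kind with all its probabilities positive. If $F$ is efficiently learnable with noise $W$, the same conclusions hold. In particular, for Boolean functions it is enough to tolerate one positive rate of classification noise.*

*Proof.* (a) Suppose $F$ is efficiently learnable at variance $\sigma^2$. Let $p$ be the density of this noise, and put $\beta=1+\sigma\sqrt{2\ln(2/\alpha)}$. For every $s\in[0,1]$, the density $p(y-s)$ has mass at most $\alpha$ outside $[-\beta,\beta]$.

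Smaller variances are handled by adding noise. Suppose instead that $z$ has mean $s$ and variance $\rho\sigma^2$, where $\rho>1$. Put $y=z/\rho$. Reject if $|y|>\beta$, and otherwise output $y$ with probability
$$\exp\left(\frac{(\rho-1)(y^2-\beta^2)}{2\sigma^2}\right).$$
Completing the square shows that the unnormalized density of the output on $[-\beta,\beta]$ is
$$\sqrt\rho\,\exp\left(\frac{(1-1/\rho)s^2-(\rho-1)\beta^2}{2\sigma^2}\right)p(y-s).$$
So this is an $\alpha$-filter of rate $\alpha^{\rho-1+o(1)}$ and skew at most $2e^{1/(2\sigma^2)}$. Theorem 13 applies.

Now suppose the noise is uniform. By shifting $z$ and adding a uniformly chosen multiple of the width, we may assume that $z-s$ is uniform on $(0,w)$ with $w\geq2$. The density of $z$ is then $1\{z>s\}/w$ on $(0,1)$, and $1/w$ on $[1,2)$. Put $K=(\beta+1)/\sigma^2$. For $|y|\leq\beta$, the function
$$e_y(z)=e^{-Kz}p(y-z)$$
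satisfies $0\leq-e_y'(z)\leq2Ke_y(z)$ on $[0,1]$.

If $z\in(0,1)$, output $y\in[-\beta,\beta]$ with density $-e_y'(z)/(2K+1)$. If $z\in[1,2)$, use the density $e_y(1)/(2K+1)$. These have mass at most 1, and in all remaining cases we reject. Integrating over $z$, the unnormalized density of the output is
$$\frac{e_y(s)}{w(2K+1)}=\frac{e^{-Ks}}{w(2K+1)}\,p(y-s).$$
Since $K=O(\sqrt{\ln(1/\alpha)})$, the rate is $\alpha^{o(1)}$ and the skew is $\alpha^{-o(1)}$. Theorem 13 applies again.

(b) Rounding a gaussian observation of variance $\sigma^2$ to the nearest element of $S$ gives a stochastic matrix $T$, which tends to the identity as $\sigma\to0$. For small $\sigma$, the matrix $T^{-1}W$ has positive entries and row sums 1. Applying it after rounding gives exactly the noise $W$. So $F$ is efficiently learnable at this variance, and (a) applies. ∎

The gaussian filter works by favoring observations far out in the tails, where the likelihood ratio is large. When the likelihood ratio is bounded, there are no such observations.

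**THEOREM 15.** *Suppose Assumption O holds.*

*(a) For every $b>0$ there is a class of $[0,1]$-valued functions that is efficiently learnable with Laplace noise of scale $b'>0$ if and only if $b'\leq b$.*

*(b) For every $\eta\in(0,1/2)$ there is a class of Boolean functions that is efficiently learnable with classification noise of rate $\eta'\in(0,1/2)$ if and only if $\eta'\leq\eta$.*

*(c) For every admissible additive noise of bounded support, there is a class that is efficiently learnable with that noise, but with no soft, computable, admissible channel.*

*Proof.* In each case, take the class $F^W$ for the given noise $W$ and apply Theorem 5.

For (a) and (b), the larger noise can be obtained from the smaller without rejection. For Laplace noise, with density proportional to $e^{-|x|/b'}$, add an independent Laplace variable of scale $b$ with probability $1-(b'/b)^2$. Comparing characteristic functions shows that the result has scale $b$.

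Conversely, suppose $dV_1/dV_0$ lies in $[1/\lambda,\lambda]$. For all events $E$ and $E'$, the unnormalized output measures $\mu_0$ and $\mu_1$ of any filter satisfy
$$\mu_1(E)\,\mu_0(E')\leq\lambda^2\mu_0(E)\,\mu_1(E').$$
This inequality is unaffected by normalization. So if $V\succeq W$, letting $\alpha\to0$ shows that it holds for $W_0$ and $W_1$. For (a), the events $E=(1,\infty)$ and $E'=(-\infty,0)$ give $e^{2/b}\leq e^{2/b'}$. For (b), the events $E=\{1\}$ and $E'=\{0\}$ give $(1-\eta)/\eta\leq(1-\eta')/\eta'$.

For (c), take $s<s'$ in $S$ and an event $E$ with $W_s(E)=0<W_{s'}(E)$. Suppose $V$ is soft and $V\succeq W$. For small $\alpha$ and some constant $c_0>0$, the unnormalized output measures satisfy $\mu_{s'}(E)\geq c_0a(s')$ and $\mu_s(E)\leq\alpha a(s)$. Since the skew is $\alpha^{-o(1)}$, the ratio $\mu_{s'}(E)/\mu_s(E)$ is at least $\alpha^{-1+o(1)}$. But $\mu_{s'}(E)\geq c_0\alpha^c$, so (1) shows that this ratio is at most $\alpha^{-o(1)}$. ∎

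For functions with finitely many values, part (c) has a simple explanation, which needs no cryptographic assumption.

**THEOREM 16.** *Let $S$ be finite, and let $V$ be admissible additive noise of bounded support. Every class that is efficiently learnable without noise is efficiently learnable with noise $V$.*

*Proof.* Since $S$ is finite, we may round predictions and measure error by the probability of a wrong value. We show by induction on $|T|$ that, for each nonempty $T\subseteq S$, there is an efficient learner $A_T$ for noise $V$ that succeeds whenever $f(x)\in T$ almost surely. This is trivial if $|T|=1$.

Otherwise, let $s_-=\min T$ and $s_+=\max T$. Since the noise is bounded, a sufficiently low observation can come only from $s_-$, and a sufficiently high one only from $s_+$. Each of these values produces such an observation with a fixed positive probability. Keep these examples, give them their exact labels, and run the noise-free learner with its random bits fixed. In time polynomial in $n$ and $1/\delta$, we obtain a function $h$ for which the set
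$$Z=\{x:\ f(x)\in\{s_-,s_+\},\ h(x)\neq f(x)\}$$
has expected probability at most $\delta$. Indeed, if $P(f\in\{s_-,s_+\})\leq\delta$, any $h$ will do. Otherwise enough examples arrive with high probability, and their law is within a constant factor of $P$ conditioned on this event.

Outside $Z$, we have $f\neq s_-$ where $h=s_+$, and $f\neq s_+$ where $h\neq s_+$. Draw $m$ fresh examples. Run $A_{T\setminus\{s_-\}}$ on those in the first region and $A_{T\setminus\{s_+\}}$ on those in the second, and predict according to the region of the test point.

If all points were drawn from $P$ conditioned on the complement of $Z$, some $m=\mathrm{poly}(n,1/\varepsilon)$ would give error at most $\varepsilon/2$. This is because a region of probability below $\varepsilon/8$ can be ignored, and any other receives enough examples with high probability. Taking $\delta=\varepsilon/(2m+2)$, the probability that an example or the test point falls in $Z$ is at most $\varepsilon/2$. The depth of the induction is constant, so $A_S$ is efficient. ∎

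## 6. DISCUSSION

Assumption O is strong, and we do not know how to derive it from the usual hardness assumptions. The proof of Theorem 10 uses only one-way functions, indistinguishability obfuscation, and the difficulty of finding a nonzero output of an obfuscated evasive circuit. It would be valuable to dispense with the last of these. At least one separation follows from a more familiar assumption.

**EXAMPLE.** By Theorem 16, parity functions are efficiently learnable with uniform noise. Suppose that they cannot be efficiently predicted, under the uniform distribution, with classification noise of rate $\eta=n^{-1/2}$. Then they are not efficiently learnable with gaussian noise $V$. To see this, given a label $y$ with classification noise, draw an observation from the normalized positive part of
$$\frac{(1-\eta)V_y-\eta V_{1-y}}{1-2\eta}.$$
If the true value is $s$, these signed measures average to exactly $V_s$. Their negative parts lie where the likelihood ratio exceeds $(1-\eta)/\eta$, and so have mass $e^{-\Omega(\ln^2n)}$. Hence any polynomial number of gaussian examples can be simulated.

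Our channels are fixed and known. The proof of Theorem 14 raises the sample size to a power that grows with the ratio of the variances. It therefore does not give the polynomial dependence on the standard deviation that [3] obtains for sample complexity.

Theorem 5 places no softness condition on the old noise, but does place one on the new. Without it, a filter may have so large a skew that some function values almost never reach the learner. Theorem 16 shows that several rounds of filtering and learning can help in this situation. Characterizing what such rounds achieve, for bounded noise and a continuum of function values, remains open.
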